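# Cost optimal segregated targeting: a counterexample to the prioritised cost rule and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Chandrayan and Bandyopadhyay (2014) stated that a segregated targeting problem is solved at minimum cost by treating the zones in decreasing order of prioritised cost, evaluated at the pinch of the last zone. This statement is shown to be false in general for three or more zones, so it cannot be proved at full strength. A corrected sufficient condition for optimality is proved for any number of zones, assuming that each sub-problem is feasible and passes on its cleanest surplus. The proof consists of one exchange argument and one weighted sum of inequalities. It yields the published rule for two zones, for zones with a common pinch, and for equal costs. For fixed resources that are cleaner than a given last pinch and have distinct prioritised costs, the published rule holds for all sources and demands exactly when the resource quality indices do not increase along the sequence, the last zone excepted.

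**Keywords** Pinch analysis · Segregated targeting · Prioritised cost · Optimality certificate · Counterexample

### List of symbols

| Symbol | Meaning |
|---|---|
| $F_i,\ q_i$ | Flow and quality index of source $i$ |
| $D_j,\ d_j$ | Flow and quality limit of demand $j$ |
| $N,\ J_k$ | Number of zones, and set of demands of zone $k$ |
| $r_k,\ c_k,\ R_k$ | Quality index, unit cost and total flow of resource $k$ |
| $f_{ij},\ g_j$ | Flows to demand $j$ from source $i$ and from the resource of its zone |
| $C$ | Total cost |
| $p_k,\ pc_k$ | Pinch quality and prioritised cost of zone $k$ |
| $h_p(q)$ | Margin of index $q$ below level $p$ |
| $e_k,\ \lambda_k,\ \sigma_k$ | Residual cost, weight and net prioritised cost of zone $k$ |

## Introduction

In a segregated targeting problem, several zones draw on one pool of internal sources, and each zone may also buy a resource of its own. Lee et al. (2009) introduced such problems in energy planning. Bandyopadhyay et al. (2010) showed that total resource flow is minimised by treating the zones one at a time, starting with the zone whose resource is dirtiest.

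Chandrayan and Bandyopadhyay (2014) extended this decomposition to cost, using the prioritised cost of Shenoy and Bandyopadhyay (2007). Their Theorem 1, called the *published rule* below, asserts that it is optimal to target the zones in decreasing order of $c_k/(p_N-r_k)$, where $p_N$ is the pinch of the last sub-problem. Their argument treats two zones by a perturbation analysis with several cases, based on a sensitivity formula of Pillai and Bandyopadhyay (2007), and continues by induction. Later work added dedicated sources (Jain and Bandyopadhyay 2018) and transport and fixed costs (Aviso et al. 2019). Those extensions are not examined here. No earlier correction of the published rule is known to the present author.

In this paper, the published rule is disproved for three or more zones and replaced by a sufficient condition that uses the pinches of all the zones. The proof needs no sensitivity formula, no reduction to pairs of zones and no outside theorem. The published two-zone lemma and the theorem of Bandyopadhyay et al. (2010) follow as corollaries.

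The ingredients of the proof are known. The inequality in Lemma 1 is a case of Jensen's inequality, and is an algebraic form of the composite curve condition (El-Halwagi et al. 2003; Bandyopadhyay 2006). Exchanging a stream for a blend of a cleaner and a dirtier one underlies both the nearest neighbour principle of Prakash and Shenoy (2005) and the perturbations of Chandrayan and Bandyopadhyay (2014). Certifying a greedy solution by weighting tight inequalities on nested sets is the method of Edmonds (1970). The recursion for the weights is of the kind used by Bertsimas and Niño-Mora (1996).

## Problem statement and mathematical formulation

The following data are given. A smaller quality index means a cleaner stream.

- Source $i$ has flow $F_i$ and index $q_i$, numbered so that $q_1\le q_2\le\cdots$. Unused flow is discarded.
- Zone $k=1,\dots,N$ has a set $J_k$ of demands. Demand $j$ requires flow $D_j$ with average index at most $d_j$.
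- Zone $k$ has sole access to an unlimited resource with index $r_k$ and unit cost $c_k\ge0$.

An allocation consists of non-negative flows $f_{ij}$ and $g_j$ satisfying

$$\sum_{k}\sum_{j\in J_k} f_{ij}\le F_i\qquad\text{for every source } i, \tag{1}$$

$$\sum_i f_{ij}+g_j=D_j\qquad\text{for every demand } j, \tag{2}$$

$$\sum_i f_{ij}q_i+g_jr_k\le D_jd_j\qquad\text{for every } k \text{ and } j\in J_k. \tag{3}$$

The cost to be minimised is

$$C=\sum_k c_kR_k,\qquad R_k=\sum_{j\in J_k}g_j. \tag{4}$$

The zones are numbered in the order in which they are targeted. Zone $k$ minimises $R_k$, using the surplus left by the earlier zones. Subject to this, it passes on the cleanest surplus: it draws as little as possible from source 1, then as little as possible from source 2, and so on. This makes explicit the choice of surplus seen in Table 4 of Chandrayan and Bandyopadhyay (2014). The result is called the *targeted allocation*. Every sub-problem is assumed to be feasible, which is automatic when each resource meets the limits of its own zone.

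The *pinch* $p_k$ is the smallest index of a source that still has surplus after zone $k$. If nothing is left, $p_k=\infty$. Since surpluses only shrink, $p_1\le\dots\le p_N$. Define

$$h_p(q)=\max(p-q,\,0)\quad\text{for finite }p,\qquad h_\infty(q)=1. \tag{5}$$

For $r_k<p_N$, the prioritised cost is

$$pc_k=\frac{c_k}{h_{p_N}(r_k)}. \tag{6}$$

This is the published quantity $c_k/(p_N-r_k)$ whenever $p_N$ is finite. The published rule claims that the targeted allocation minimises $C$ if $pc_1\ge\dots\ge pc_N$.

## Mathematical analysis and targeting algorithm

A single demand $j\in J_k$ is analysed first. For a level $p$, put

$$L=\sum_i f_{ij}h_p(q_i)+g_jh_p(r_k).$$

If $p=\infty$, then $L=D_jh_p(d_j)$ by Eq. (2). If $p$ is finite, Eqs. (2) and (3) give

$$L\ \ge\ \sum_i f_{ij}(p-q_i)+g_j(p-r_k)\ \ge\ D_j(p-d_j). \tag{7}$$

Since also $L\ge0$, it follows that $L\ge D_jh_p(d_j)$.

Now take the targeted allocation and a finite level $p=p_l$ with $l\ge k$. A source of index $p$ has surplus after zone $l$, and hence after zone $k$. Suppose that $L>D_jh_p(d_j)$. Then $L>0$, so the demand receives a stream (source or resource) of some index $a<p$. Moreover, one of the inequalities in Eq. (7) is strict.

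*Case (1): the first is strict.* The demand also receives a stream of index $b>p$. Withdraw small amounts of streams $a$ and $b$, in the proportion that blends to index $p$, and replace them by the surplus source.

*Case (2): the second is strict.* The quality limit has slack. Replace a small amount of stream $a$ by the surplus source.

In either case the sub-problem of zone $k$ remains satisfied, and only the draw on the source of index $p$ increases. If a withdrawn stream is the resource, $R_k$ falls. Otherwise $R_k$ is unchanged and the draw on a source cleaner than $p$ falls. Both outcomes contradict the definition of the targeted allocation. This proves the following lemma.

**Lemma 1** *For every level $p$ and every $j\in J_k$, each allocation satisfies*

$$\sum_i f_{ij}h_p(q_i)+g_jh_p(r_k)\ \ge\ D_jh_p(d_j). \tag{8}$$

*The targeted allocation gives equality at $p=p_k,\dots,p_N$.*

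Residual costs and weights are now defined for $k=N,N-1,\dots,1$ by

$$e_k=c_k-\sum_{l>k}\lambda_lh_{p_l}(r_k),\qquad
\lambda_k=\begin{cases}e_k/h_{p_k}(r_k)&\text{if }r_k<p_k,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{9}$$

If $e_k\ge0$, this definition gives $\lambda_k\ge0$ and

$$\sum_{l\ge k}\lambda_lh_{p_l}(r_k)\le c_k,\qquad\text{with equality if }r_k<p_k. \tag{10}$$

**Theorem 1** *If $e_k\ge0$ for every $k$, the targeted allocation minimises $C$ subject to Eqs. (1)–(3).*

*Proof* Add Eq. (8), with $p=p_l$, over all demands of zones $1,\dots,l$. By Eq. (1), every allocation satisfies

$$\sum_{k\le l}h_{p_l}(r_k)R_k\ \ge\ B_l:=\sum_{k\le l}\sum_{j\in J_k}D_jh_{p_l}(d_j)-\sum_iF_ih_{p_l}(q_i). \tag{11}$$

By Eqs. (10) and (11), every allocation therefore satisfies

$$C\ \ge\ \sum_l\lambda_l\sum_{k\le l}h_{p_l}(r_k)R_k\ \ge\ \sum_l\lambda_lB_l. \tag{12}$$

For the targeted allocation, the first inequality in Eq. (12) is an equality. Indeed, Eq. (10) can be strict only if $r_k\ge p_k$, and then $R_k=0$, since otherwise the surplus source of index $p_k$ could replace some resource.

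The second inequality is also an equality. Lemma 1 makes every instance of Eq. (8) used in Eq. (11) tight, and zones $1,\dots,l$ exhaust every source with $h_{p_l}(q_i)>0$, by the definition of $p_l$. The targeted allocation thus attains the lower bound. □

The condition of Theorem 1 is itself an ordering by a prioritised cost. Suppose that $r_k<p_k<\infty$ for all $k$, and put $\sigma_k=\sum_{l\ge k}\lambda_l$ and $v_k=\sum_{l\ge k}\lambda_l(p_l-p_k)$. Equation (9) becomes

$$\sigma_k=\frac{c_k-v_k}{p_k-r_k},\qquad v_N=0,\qquad v_{k-1}=v_k+\sigma_k(p_k-p_{k-1}), \tag{13}$$

and the condition becomes $\sigma_1\ge\dots\ge\sigma_N$. The *net prioritised cost* $\sigma_k$ is evaluated at the zone's own pinch. The deduction $v_k$ may be read as the value of that pinch source to the later zones.

**Corollary 1** *Let $r_k<p_N$ for all $k$, and let $pc_1\ge\dots\ge pc_N$. Suppose that for each $k<N$, either $p_{k+1}=p_N$ or $r_k\ge r_{k+1}$. Then the targeted allocation is cost optimal. In particular, this holds for two zones and for zones with a common pinch.*

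*Proof* Clearly $e_N=c_N\ge0$. Assume that $e_l\ge0$ for all $l>k$, and for $q<p_N$ put

$$\rho(q)=\sum_{l>k}\lambda_l\,\frac{h_{p_l}(q)}{h_{p_N}(q)}.$$

Each ratio is non-increasing in $q$ because $p_l\le p_N$, and all the ratios equal 1 if $p_{k+1}=p_N$. Either alternative, together with Eq. (10) for zone $k+1$, gives

$$\rho(r_k)\le\rho(r_{k+1})\le pc_{k+1}\le pc_k.$$

This says that $e_k\ge0$. Hence all residual costs are non-negative, and Theorem 1 applies. □

For two zones nothing is lost by assuming $r_1,r_2<p_2$: otherwise $e_1=c_1$, and Theorem 1 applies directly. The published two-zone lemma is therefore recovered in full.

**Corollary 2** (Bandyopadhyay et al. 2010) *If $r_1\ge\dots\ge r_N$, the targeted allocation minimises $\sum_kR_k$.*

*Proof* Take every $c_k=1$, so that $e_N=1$. If $e_l\ge0$ for all $l>k$, the monotonicity of $h_p$ and Eq. (10) give

$$\sum_{l>k}\lambda_lh_{p_l}(r_k)\le\sum_{l>k}\lambda_lh_{p_l}(r_{k+1})\le1.$$

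Hence $e_k\ge0$, and Theorem 1 applies. □

The next theorem shows that the restriction on resource qualities in Corollary 1 cannot be relaxed when the prioritised costs are distinct.

**Theorem 2** *Fix a finite level $P$ and resources with $r_k<P$ and*

$$\frac{c_1}{P-r_1}>\dots>\frac{c_N}{P-r_N}.$$

*The sequence $1,\dots,N$ is cost optimal for all sources and demands that give $p_N=P$ if and only if $r_1\ge\dots\ge r_{N-1}$.*

*Proof* Sufficiency follows from Corollary 1. For necessity, let $r_k<r_{k+1}=:a$ with $k\le N-2$, and take $u$ with $a<u<P$. Consider the following problem.

- There are three sources, named by their indices $a$, $u$ and $P$. Their flows are $1/4$, $2$ and more than the total demand.
- Zones $k$ and $k+1$ each have one demand, with flow 1 and limit $(a+u)/2$.
- Zone $N$ has one demand, with limit $d$ and flow $D$ such that $\max(u,r_N)<d<P$ and $D(P-d)>2(P-u)$.
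- Every other zone has one demand with flow 1 and limit $P$, and so draws only on source $P$.

Each resource meets the limit of its zone, so all sub-problems are feasible. A zone that has one demand and uses its resource exhausts every source cleaner than its limit. Otherwise the surplus could replace a small fraction of the whole blend, which would save resource.

Without its resource, each of zones $k$ and $k+1$ would need at least $1/2$ unit of source $a$. Hence both use their resources, zone $k$ takes all of source $a$, and some of source $u$ is left. Zone $N$ needs its resource, by Eq. (8) at level $P$. It therefore takes the rest of source $u$, and $p_N=P$. It also draws on source $P$, since by Lemma 1 its blend has index exactly $d$.

Put $\theta=(u-a)/(u-r_k)$ and $\eta=(P-u)/(P-r_N)$, and make three changes.

1. Move a flow $\delta$ of source $a$ from zone $k$ to zone $k+1$, where it displaces $\delta$ of resource.
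2. Compensate zone $k$ with $\theta\delta$ of its resource and $(1-\theta)\delta$ of source $u$, the latter taken from zone $N$.
3. For each unit so taken, give zone $N$ an extra $\eta$ of its resource and change its draw on source $P$ by $1-\eta$.

Every demand keeps its flow and quality, and the allocation remains feasible for small $\delta>0$. The cost changes by

$$\delta\,[-c_{k+1}+\theta c_k+(1-\theta)\eta c_N].$$

As $u$ decreases to $a$, the bracket tends to $(pc_N-pc_{k+1})(P-a)<0$. For $u$ close to $a$, the targeted allocation is therefore not optimal. □

### Targeting algorithm

The published algorithm stops when the sequence agrees with the order of the $pc_k$. By Theorem 2, this test can accept a suboptimal sequence. A valid test is as follows.

> Step 1: Target the zones in the proposed sequence and record every pinch $p_k$.
>
> Step 2: Compute $e_N,\dots,e_1$ from Eq. (9).
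>
> Step 3: If none is negative, accept the allocation as cost optimal.

The test is sufficient, and is not claimed to be necessary. Some problems have no optimal sequence at all, as Example 3 recalls.

## Illustrative examples

### Example 1: failure of the published rule for three zones

Sources S1, S2 and S3 have indices 20, 40 and 100 ppm and flows 20, 130 and 400 t/h. The zones are given in Table 1.

**Table 1** Zone data for Example 1

| Zone | Demand (t/h) | Limit (ppm) | Resource index (ppm) | Resource cost (\$/t) |
|---|---|---|---|---|
| A | 100 | 30 | 0 | 3 |
| B | 100 | 30 | 20 | 2 |
| C | 200 | 50 | 0 | 1 |

For zone C at level 100, the right side of Eq. (8) is 10,000, while S1 and S2 contribute at most 9,400 to the left. Zone C therefore always uses its resource and exhausts S1 and S2. Some of S3 always remains, so the last pinch is 100 ppm for all six sequences. The prioritised costs of A, B and C are 0.030, 0.025 and 0.010, and the published rule selects ABC and no other sequence.

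**Table 2** Targeted allocations for Example 1 (flows in t/h)

| Sequence | Zone | Resource | S1 | S2 | S3 | Cost (\$/h) |
|---|---|---|---|---|---|---|
| ABC | A | 15 | 20 | 65 | 0 | 45 |
| | B | 50 | 0 | 50 | 0 | 100 |
| | C | 91 | 0 | 15 | 94 | 91 |
| | Total | | | | | **236** |
| BAC | B | 30 | 20 | 50 | 0 | 60 |
| | A | 25 | 0 | 75 | 0 | 75 |
| | C | 97 | 0 | 5 | 98 | 97 |
| | Total | | | | | **232** |

Each zone in Table 2 meets its flow and quality limit exactly. For ABC, Eq. (8) at levels 40, 40 and 100 gives, in turn,

$$40R_A+400\ge1000,\qquad 20R_B\ge1000,\qquad 100R_C+900\ge10{,}000.$$

The listed resource flows are thus minimal, and equality determines all the other flows. The cost of 236 \$/h is therefore independent of the convention for choosing the surplus. Since BAC costs 232 \$/h, the published rule fails.

For BAC the pinches are 40, 40 and 100 ppm, and Eq. (13) gives net prioritised costs of 0.07, 0.06 and 0.01. By Theorem 1, 232 \$/h is the minimum.

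The example also locates a gap in the published induction, which deletes the last zone together with the source flows that it uses. This can establish optimality only with those flows held fixed. The cheaper allocation changes the draw of zone C on S2 from 15 to 5 t/h.

### Example 2: iron and steel mill

For the five-zone mill in their Tables 6–8, Chandrayan and Bandyopadhyay (2014) obtained the sequence DAEBC. Corollary 1 does not cover this sequence, so Eq. (13) is evaluated in Table 3. The net prioritised costs decrease, and Theorem 1 confirms that the reported sequence is optimal.

**Table 3** Optimality test for Example 2

| Zone | $r_k$ (mg/L) | $c_k$ (\$/m³) | $p_k$ (mg/L) | $v_k$ (\$/m³) | $10^3\sigma_k$ |
|---|---|---|---|---|---|
| D | 0 | 0.51 | 20.5 | 0.1920 | 15.51 |
| A | 5 | 0.42 | 20.5 | 0.1920 | 14.71 |
| E | 7 | 0.33 | 23 | 0.1665 | 10.22 |
| B | 10 | 0.22 | 23 | 0.1665 | 4.12 |
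| C | 15 | 0.17 | 400 | 0 | 0.44 |

### Example 3: a water network with no optimal sequence

In the third example of the same paper, the two sequences cost 136.76 and 138.10 \$/h, while a perturbed allocation costs 136.45 \$/h. The derivation of the inequality in Eq. (11) is valid at any level. For both zones together, levels 100 and 200 ppm give

$$70R_1+90R_2\ge10{,}015,\qquad 170R_1+190R_2\ge22{,}115.$$

With weights 0.007 and 0.003, these add up to $C=R_1+1.2R_2\ge136.45$. The same inequalities therefore prove that the perturbed allocation is optimal.

## Conclusion

Ranking zones by prioritised cost at the last pinch need not minimise cost when there are three or more zones. When the sub-problems are feasible and the cleanest surplus is passed on, sequential targeting makes one linear inequality tight for each initial group of zones. If the residual costs are non-negative, a weighted sum of these inequalities proves optimality. This short argument gives a corrected theorem for any number of zones, and recovers the published rule for two zones, for a common pinch and for equal costs.
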